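\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{error}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Poi}{\mathrm{Poi}}
\begin{document}
\title{Optimal PAC Guarantees Under Covariate Shift\\ Without a Realizable Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Covariate Shift Without a Realizable Source}
\institute{}
\maketitle

\begin{abstract}
We study Domain Adaptation from $m$ labeled source examples and $t$ unlabeled
target examples when the weight ratio is at least $1/w$. Pagnoni, Gramatovici
and Liu showed that efficient PAC learning survives such a shift, provided that
one concept of the class labels both domains. We strengthen their theorem by
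requiring the concept to be correct only near the target. If the target is
covered by $k$ cells of the corresponding diameter, then for VC dimension $d$ an
efficient reduction reaches error $O(wd/m+d/t+\sqrt{wkd/(mt)})$ without knowing
$w$, $k$ or the cells. Their setting corresponds to a single cell. On a domain
of $k$ points we determine the minimax error up to absolute constants for all
sample sizes. The optimal total number of examples is
$\Theta((wd+\sqrt{wkd})/\epsilon)$ when the target is realizable, which closes
the gap between $\sqrt k$ and $k$ left by Ben-David and Urner. With no
realizability assumption it is $\Theta(wk/(\epsilon\log(k/d)))$.
\end{abstract}

\section{Introduction}
\subsection{Problem Setting}
Labeled data often come from a broader population than the one on which a
classifier will be used. A pediatric clinic, for instance, may have diagnoses
from a national database but only undiagnosed records of its own patients. A
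simple rule may be exact for children and poor for the population as a whole.
The labeling function is the same in both domains, so this is a case of Domain
Adaptation (DA) under covariate shift. However, the simple rule cannot be found
by fitting the whole database.

The main theorem of Pagnoni et al.~\cite{PGL} says that an efficiently PAC
learnable class is efficiently DA learnable, at a cost polynomial in the inverse
weight ratio $w$. It assumes that the labeling function belongs to the class,
and so excludes the example above. It also leaves open a lower bound on the cost
of the shift. We remove the assumption in two stages and find the price of each.

Theorem~\ref{thm:main} only asks that a concept be correct near the target. It
is efficient and linear in $w$, has no logarithmic loss, and contains the
theorem of \cite{PGL}. Theorem~\ref{thm:finite} gives a matching lower bound and
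also solves the problem for arbitrary labels on a finite domain. The table shows
the total number of examples needed for expected excess error $\epsilon$, in the
worst case over classes of VC dimension $d$ on $k\ge3d$ points, for $w\ge2$ and
$\epsilon$ below an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.3}\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\hline
A concept is correct on & Earlier bounds & This paper\\\hline
both domains & $\mathrm{poly}(w)$ overhead \cite{PGL}; $\Theta(wd/\epsilon)$ via \cite{Han}
 & recovered\\
the target only & $\Omega(\sqrt k)$ and $\tilde O((wd+k)/\epsilon)$ \cite{BU}
 & $\Theta((wd+\sqrt{wkd})/\epsilon)$\\
neither domain & $\Omega(\sqrt k)$ \cite{BU}; $O(wk/\epsilon)$ by memorizing
 & $\Theta(wk/(\epsilon\log(k/d)))$\\\hline
\end{tabular}
\end{center}

Section 2 sets up the model. Section 3 proves the main theorem, Section 4 treats
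discrete distributions, and Section 5 concludes. The longer computations are in
the appendices.

\subsection{Related Work}
When a concept labels both domains, the optimal learner of Hanneke \cite{Han},
run at accuracy $\epsilon/w$, already makes the bound of \cite{PGL} linear in
$w$. We claim no novelty for that case, in which Hanneke and Kpotufe \cite{HK}
also give rates for more general shifts. Learners that may abstain or reject
\cite{GKKM,KSV} tolerate arbitrary shifts, but need a concept that is accurate
on the source. Importance weighting allows arbitrary labels when the density
ratio is known \cite{CMM} or is structured enough to be estimated \cite{AB}.

The closest work is that of Ben-David and Urner \cite{BU}, discussed in
Section 3.1. The idea of discarding source examples in cells that the target
sample misses is theirs. Their analysis waits until nearly all of the target
mass lies in visited cells. Our main new step, Lemma~\ref{lem:hidden}, applies
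even when nearly none of it does. We combine it with the majority-of-three rule,
studied by Aden-Ali et al.~\cite{AHLZ} and proved optimal by Rawal and
Zhivotovskiy \cite{RZ}.

For arbitrary labels we use Chebyshev polynomials and moment matching, following
the work of Wu and Yang \cite{WY} on support size. Ma et al.~\cite{MZJW} brought
these tools to off-policy evaluation, where a single mean is estimated for a
known target, given a lower bound on the source probabilities. Zeng et
al.~\cite{ZBHK} prove a related lower bound for treatment effects. Our result
concerns learning a VC class from an unknown target under a weight ratio alone,
and determines the dependence on both sample sizes.

\section{Preliminaries}
\subsection{Definitions}
The input space $\X$ is standard Borel and carries a measurable metric. We make
the usual measurability assumptions on classes of functions. The symbols
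$\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For two measures,
$\mu\wedge\nu$ is the measure whose density is the minimum of their densities.

\begin{definition}[Domain Adaptation instance]
An instance consists of a source distribution $P$, a target distribution $Q$ and
a function $f:\X\to\{\pm1\}$. A batch consists of $m$ examples $(x,f(x))$ with
$x\sim P$ and $t$ unlabeled points from $Q$, all independent. We write
$\err(h)=Q(h\ne f)$ and, for a concept class $\C$, $\opt=\inf_{c\in\C}\err(c)$.
\end{definition}

\begin{definition}[Fitter]
Let $\HH\supseteq\C$ have VC dimension at most $d$, where $d\ge1$. A fitter
takes a labeled sample and either returns some $h\in\HH$ that agrees with it, or
fails. On a sample labeled by a member of $\C$ it fails with probability at most
$1/2$.
\end{definition}

\noindent We use two known results.

\medskip\noindent\textbf{Fact 1 (\cite[Theorem 2.1]{RZ}).}
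\emph{Let $\pi$ be a distribution and $c\in\HH$. Let $(Z_i,h_i)$, $i=1,2,3$, be
i.i.d.\ pairs in which $Z_i\sim\pi^n$ and $h_i\in\HH$ agrees with $c$ on $Z_i$.
With probability at least $1-\delta$,
$\pi(\mathrm{Maj}(h_1,h_2,h_3)\neq c)\lesssim(d+\ln(1/\delta))/n$.}

\medskip\noindent In \cite{RZ}, $h_i$ is a deterministic function of $Z_i$. To
get the form above, attach to each point an independent uniform mark that $\HH$
ignores, and use the first mark to draw $h_i$ from its conditional law given
$Z_i$.

\medskip\noindent\textbf{Fact 2 (VC bounds, see \cite{BBL,VW}).}
\emph{Let $\mathcal E$ be a family of sets of VC dimension at most $d$.
(i) With probability at least $1-\delta$ over $n$ draws from $\pi$, every
$E\in\mathcal E$ containing $j$ of the draws has
$\pi(E)\lesssim(j+d\ln(en)+\ln(1/\delta))/n$.
(ii) For fixed points $z_j$, reals $a_j$ and independent uniform signs $\xi_j$,
$\E\sup_{E\in\mathcal E}|\sum_j\xi_ja_j\one[z_j\in E]|\lesssim(d\sum_ja_j^2)^{1/2}$.}

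\subsection{Assumptions}
The weight ratio assumption $W(P,Q)\ge1/w$ of \cite{PGL} says that
$Q(E)\le wP(E)$ for all events $E$. We abbreviate it to $Q\le wP$. In place of
their assumption $f\in\C$ we use the following.

\begin{definition}[Local realizability]
For $0\le r\le\infty$, an instance is $r$-realizable if there is $c\in\C$ such
that, for $Q$-almost every $z$, $f$ and $c$ agree on the closed ball of radius
$r$ around $z$. Cells are disjoint measurable sets of diameter at most $r$ and
positive $Q$-measure.
\end{definition}

\noindent For $r=\infty$ this says $f\in\C$, and $\X$ is a single cell. For
$r=0$ it says only that some concept has zero target error, and cells are
points. In between, a target on $[0,1]^p$ with the maximum norm is covered by at
most $\lceil1/r\rceil^p$ cells. Labels far from the target are unrestricted.

\section{Does DA learning need a realizable source?}
We first compare the two results that frame this question, and then prove our
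main theorem.

\subsection{The Bounds of Pagnoni et al.\ and of Ben-David and Urner}
\noindent\textbf{Pagnoni et al.~\cite[Theorem 1]{PGL}.} \emph{If $\C$ is
efficiently PAC learnable, $f\in\C$ and $Q\le wP$, then $\C$ is DA learnable in
time polynomial in $w$ and the usual parameters.}

\medskip\noindent\textbf{Ben-David and Urner \cite{BU}.} \emph{On a domain of
$k$ points, with $Q\le2P$ and $\opt=0$, learning to small constant error with
small constant failure probability requires $m+t=\Omega(\sqrt k)$, even if $\C$
consists of the two constant functions.}

\medskip\noindent The class in the second result is trivial to PAC learn. What
separates the two results is that $r=\infty$ in the first and $r=0$ in the
second. Any common extension must therefore depend on $k$. Ben-David and Urner
give an algorithm with $m=\tilde O(wd/\epsilon)$ and $t=\tilde O(k/\epsilon)$,
both for finite domains and for $k$ boxes under Lipschitz and margin conditions.
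We show that this is one end of a curve $mt\asymp wkd/\epsilon^2$, whose middle
meets their lower bound.

\subsection{Domain Adaptation on Locally Realizable Problems}
Repeat the fitter $O(\log(2/\delta))$ times per call, so that on samples labeled
by a concept it fails with probability at most $\delta/12$. The algorithm draws
three independent batches and proceeds as follows.
\begin{enumerate}
\item In batch $i$, sort the source examples by increasing distance to the
nearest target point of that batch.
\item Call the fitter on every prefix. Let $h_i$ be its output on the longest
prefix where it succeeds, or a default hypothesis if there is none.
\item Return $h=\mathrm{Maj}(h_1,h_2,h_3)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the instance be $r$-realizable. Fix any $w\ge1$ and any cells
$B_1,\dots,B_k$, and put $\eta=1-(Q\wedge wP)(\bigcup_jB_j)$ and
$D=d+\ln(1/\delta)$. With probability at least $1-\delta$,
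\begin{equation}\label{eq:main}
\err(h)\le\eta+K\left(\frac{wD}m+\frac Dt+\sqrt{\frac{wkD}{mt}}\right),
\end{equation}
where $K$ is an absolute constant. If $r=\infty$, the two terms involving $t$
can be dropped.
\end{theorem}

\noindent If $Q\le wP$ and the cells cover $Q$, then $\eta=0$. The algorithm
uses none of $r$, $w$ or the cells, so the bound holds for the best choice of
them.

The source examples that fall in visited cells are dependent, because one target
point admits a whole cell. The next lemma shows that they nevertheless contain a
large i.i.d.\ sample. For a cell $B$ let $\beta_B=\min\{1,tQ(B)\}$. Define a
measure $\mu$ that vanishes outside the cells by
\[
\mu=(tQ)\wedge(\beta_B\,mP)\quad\text{on }B,
\]
and let $\Lambda=\mu(\X)$. Note that $\Lambda\le\min\{m,t\}$.

\begin{lemma}[Hidden sample]\label{lem:hidden}
Let $S\sim P^m$ and $T\sim Q^t$ be independent, and let $G$ be the union of the
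cells that $T$ visits. Suppose $n=\lfloor\Lambda/32\rfloor\ge1$. Then $(S,T)$
can be coupled with $Z\sim(\mu/\Lambda)^n$ so that $Z$ is a sub-multiset of
$S\cap G$ with probability at least $1-3e^{-\Lambda/128}$.
\end{lemma}

\begin{proof}
We first check that for $x,y>0$ and $u=\min\{x,y,xy\}$,
\begin{equation}\label{eq:prod}
(1-e^{-x})(1-e^{-y})\ge1-e^{-u/4}.
\end{equation}
If $\min\{x,y\}\le1$, then $u=\min\{1,x\}\min\{1,y\}$ and the left side is at
least $(1-1/e)^2u\ge u/4$. Otherwise $u=\min\{x,y\}>1$, and the left side is at
least $1-2e^{-u}$, which suffices because $e^{3/4}>2$.

Extend $S$ and $T$ to infinite i.i.d.\ sequences and take prefixes of
independent lengths $\Poi(m/2)$ and $\Poi(t/2)$. These are Poisson processes of
intensities $mP/2$ and $tQ/2$, so they are independent across cells. By the
Chernoff bound they are contained in $S$ and $T$ except with probability
$e^{-m/6}+e^{-t/6}\le2e^{-\Lambda/128}$.

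Fix a cell $B$ with $\mu(B)>0$. Put $\nu=\mu|_B/\beta_B$, $a=\nu(B)$ and
$b=tQ(B)$. Since $\nu\le mP$, we can thin the source process on $B$ to intensity
$\nu/2$. This leaves $N\sim\Poi(a/2)$ points, which given $N$ are i.i.d.\ from
$\nu/a$. Let $I$ indicate that the target process visits $B$. It is independent
of these points and has mean $1-e^{-b/2}$.

Let $N'\sim\Poi(\lambda)$ with $\lambda=\mu(B)/16$. We claim that $IN$
stochastically dominates $N'$. We have $\mu(B)=\beta_Ba\le\min\{a,b,ab\}$, so
\eqref{eq:prod} with $x=a/2$ and $y=b/2$ gives $\Pr(IN\ge1)\ge\Pr(N'\ge1)$.
Also $\lambda\le a/2$, so the ratio $\Pr(N=j)/\Pr(N'=j)$ is nondecreasing in
$j$. Hence $\Pr(N\ge j\mid N\ge1)\ge\Pr(N'\ge j\mid N'\ge1)$ for all $j\ge1$.
Multiplying the two inequalities proves the claim.

We can thus generate $N'\le IN$ from $I$, $N$ and fresh randomness, and keep the
first $N'$ thinned points. Doing so independently in each cell yields a Poisson
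process of intensity $\mu/16$, made of source points in visited cells. It has
fewer than $n$ points with probability at most $e^{-\Lambda/128}$. Let $Z$
consist of its first $n$ points in a random order, completed by fresh draws from
$\mu/\Lambda$ if necessary. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Let $c$ witness $r$-realizability and let $E=\{h\ne c\}$, so that
$\err(h)=Q(E)$. We first show that with probability at least $1-\delta$,
\begin{equation}\label{eq:mu}
\mu(E)\lesssim D.
\end{equation}
This is trivial if $\Lambda\le128\ln(36/\delta)$, so assume otherwise. In each
batch, the source examples within distance $r$ of the target points form a
prefix of the sorted list. Almost surely $c$ labels this prefix, so the fitter
succeeds on it except with probability $\delta/12$. In that case $h_i$ agrees
with $c$ on it, because the longest successful prefix contains it. The prefix
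includes $S\cap G$, since cells have diameter at most $r$.

Apply Lemma~\ref{lem:hidden} to each batch independently. Then $h_i$ agrees with
$c$ on $Z_i$ except with probability $\delta/6$. For the analysis, replace $h_i$
by $c$ when it does not. Fact 1 applies to the modified pairs with confidence
$\delta/2$, and no replacement occurs except with probability $\delta/2$. Thus
$\mu(E)/\Lambda\lesssim D/n$, which is \eqref{eq:mu}.

Now let $Q'$ be the restriction of $Q\wedge wP$ to the cells, so that
$Q(E)\le\eta+Q'(E)$. On a cell $B$,
\begin{equation}\label{eq:density}
\mu\ge\min\{t,\ m/w,\ mtQ(B)/w\}\,Q'.
\end{equation}
Write $e_B=Q'(E\cap B)\le Q(B)$. Over the cells where one of the first two terms
attains the minimum, $\sum e_B\le(1/t+w/m)\mu(E)$. Over the other cells,
$(mt/w)\sum e_B^2\le\mu(E)$, and Cauchy--Schwarz gives
$\sum e_B\le\sqrt{wk\mu(E)/(mt)}$. Together with \eqref{eq:mu} this proves
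\eqref{eq:main}.

If $r=\infty$, the prefix above is the whole source sample. Fact 1 with $\pi=P$
then gives $P(E)\lesssim D/m$, and $Q(E)\le\eta+wP(E)$. \qed
\end{proof}

\noindent When $\eta=0$, error $\epsilon$ is therefore reached as soon as
\[
m\gtrsim wD/\epsilon,\qquad t\gtrsim D/\epsilon,\qquad mt\gtrsim wkD/\epsilon^2.
\]
If consistent concepts can be found in polynomial time, we take $\HH=\C$ and the
algorithm is efficient at these sample sizes. In general any efficient PAC
learner supplies a fitter. This gives the next statement, whose case $r=\infty$,
$k=1$ is the theorem of \cite{PGL}.

\begin{corollary}
Let $\C$ be efficiently PAC learnable, and let distances be comparable in
polynomial time. Then $\C$ is DA learnable, in time polynomial in $w$, $k$ and
the usual parameters, on all $r$-realizable instances in which $Q\le wP$ and $k$
cells cover $Q$. If the PAC learner outputs members of $\C$, so does the DA
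learner.
\end{corollary}

\begin{proof}
Restrict $\C$ to the given input length and concept size. Run the PAC learner at
accuracy $1/4$ and confidence $1/2$, stopping it at its time bound. Its outputs,
and the concepts, have at most $b$ bits for some polynomial $b$. On a sample of
at most $m$ examples labeled by a concept, boosting \cite{FS} finds a consistent
majority of $O(\log(2m))$ such outputs, in polynomial time and with probability
at least $1/2$. Declaring failure whenever no consistent majority is found gives
a fitter with $d=O(b\log(2m))$. By Theorem~\ref{thm:main}, polynomial $m$ and
$t$ suffice.

For the last claim, let the PAC learner use at most $M$ examples at parameters
$(\epsilon,\delta/3)$. Learn $h$ with parameters $(\delta/(3M),\delta/3)$, and
run the PAC learner on $M$ fresh target points labeled by $h$. All these labels
are correct except with probability $2\delta/3$. \qed
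\end{proof}

Ben-David and Urner bound the weight ratio only on disagreement regions inside
cells, and they output a single hypothesis of the class. Both features can be
kept at the cost of a logarithm.

\begin{proposition}\label{prop:proper}
Let the instance be $r$-realizable by $c$, and let $k$ cells cover $Q$. Suppose
that $Q(E\cap B)\le wP(E\cap B)$, where $w\ge1$, for every cell $B$ and every
$E=\{h'\neq c\}$ with $h'\in\HH$. Then with probability at least $1-\delta$,
$h_1$ satisfies \eqref{eq:main} with $\eta=0$ and $D=d\ln(em)+\ln(1/\delta)$.
\end{proposition}
\begin{proof}
The argument is given in Appendix 1. \qed
\end{proof}

\section{Optimal Rates for Discrete Distributions}
Suppose $Q\le wP$, $\opt=0$, and $Q$ is a distribution on the integers with
standard deviation at most $s$. By Chebyshev's inequality,
$k=O(1+s/\sqrt\epsilon)$ points give $\eta\le\epsilon/2$. If a concept attains
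$\opt$, Theorem~\ref{thm:main} then needs only
$m=t=O(wD/\epsilon+\sqrt{wsD}/\epsilon^{5/4})$. In comparison, the rejection
sampler of \cite[Theorem 2]{PGL} spends on the order of $w^2s/\epsilon^{7/2}$
examples on estimating the two distributions.

We now determine the best possible rates on a finite domain. We start with two
standard observations, the first of which adapts \cite{EHKV}.

\begin{proposition}\label{prop:linear}
Suppose the concepts of $\C$ with some fixed label at $x_0$ shatter
$x_1,\dots,x_j$. For any $t$, every learner has expected error at least
$\frac14\min\{1,wj/(2m)\}$ on some instance with $f\in\C$ and $Q\le wP$.
\end{proposition}
\begin{proof}
Let $\alpha=\min\{1,wj/(2m)\}$. Put $Q(x_i)=\alpha/j$ and $P(x_i)=\alpha/(wj)$
for $i\ge1$, with the remaining mass on $x_0$, and label $x_1,\dots,x_j$
uniformly at random. Each of them is absent from the source sample with
probability at least $1/2$, and is then misclassified with probability $1/2$.
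\qed
\end{proof}

\begin{proposition}\label{prop:memo}
If $|\X|=k$ and $Q\le wP$, memorizing the source sample gives expected error at
most $wk/m$.
\end{proposition}
\begin{proof}
The expected error is at most $\sum_xwP(x)e^{-mP(x)}\le wk/m$. \qed
\end{proof}

\subsection{Realizable and Arbitrary Targets}
For a class $\C$, the minimax excess error is the infimum over learners, of the
supremum over instances with $Q\le wP$, of $\E\,\err(h)-\opt$. Here a learner
receives one batch and may output any classifier. Let $\mathcal R$ be its
largest value over classes of VC dimension at most $d$. Define $\mathcal R_0$ in
the same way using only instances with $\opt=0$.

\begin{theorem}\label{thm:finite}
Let $|\X|=k\ge3d$, $w\ge2$ and $d,m,t\ge1$. Put $\kappa=wk/m$ and
$R=\min\{k,\kappa t\}/d$. Then
\begin{align}
\mathcal R_0&\asymp\min\left\{1,\ \frac{wk}m,\ \frac{wd}m+\sqrt{\frac{wkd}{mt}}\right\},
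\label{eq:real}\\
\mathcal R&\asymp\min\left\{1,\ \frac{wk}{m\ln(2+R)}\right\}.\label{eq:agn}
\end{align}
Moreover, there is a class of VC dimension $d$ such that, for every $A\ge1$,
every learner has $\E\,\err(h)-A\cdot\opt\gtrsim\min\{1,\kappa/(A\ln(2+R))\}$ on
some instance with $Q\le wP$.
\end{theorem}

\noindent Taking $t=m$ gives the last two rows of the table in Section 1. By
\eqref{eq:real}, the rate of Theorem~\ref{thm:main} is optimal whenever
$d/t\le\kappa$; for smaller $t$, memorizing is optimal. Since $R\le k/d$, the
last statement shows that even a constant-factor approximation of $\opt$ needs
$\Omega(k/\log k)$ labeled examples, however many unlabeled ones are available.

The lower bounds are proved in Appendix 3. For the upper bound in
\eqref{eq:real}, Proposition~\ref{prop:memo} gives $\min\{1,\kappa\}$, which
suffices unless $m,t\ge3$ and $d/t\le\kappa$. In that case split the data into
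three batches and apply Theorem~\ref{thm:main} with $r=0$ and exhaustive search
as the fitter. The algorithm then does not depend on $\delta$, so we may
integrate the tail bound. Finally $d/t\le\sqrt{\kappa d/t}$, which gives
\eqref{eq:real}. The rest of this section proves the upper bound in
\eqref{eq:agn}.

\subsubsection{Description of the Algorithm}
We weight each target point according to the number of times it occurs in the
source sample. A point that never occurs has no known label and must get weight
zero. Signed weights on the other points compensate for this.

\begin{lemma}[Signed weights]\label{lem:weights}
For every integer $L\ge1$ there is $g:\{0,1,\dots\}\to\mathbb R$ with $g(0)=0$,
$|g|\le e^{4L}$, and
$\lambda e^{-\lambda}\,|1-\E g(\Poi(\lambda))|\le1/L$ for all $\lambda\ge0$.
\end{lemma}

\noindent Appendix 2 contains the proof. If $R<e^{16}$, then
Proposition~\ref{prop:memo} already gives \eqref{eq:agn}. Otherwise take
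$L=\lfloor(\ln R)/16\rfloor$ and proceed as follows.
\begin{enumerate}
\item Take two disjoint segments of the source sample, of independent
$\Poi(m/4)$ lengths. Let $U$ be the set of points absent from the first, and let
$N_x$ be the multiplicity of $x$ in the second.
\item For the target points $z_1,\dots,z_t$, find $\hat c\in\C$ minimizing
\[
\hat F(c)=\frac1t\sum_{j=1}^t\one[z_j\in U]\,g(N_{z_j})\,\one[c(z_j)\ne f(z_j)].
\]
Since $g(0)=0$, this uses only observed labels.
\item Output the classifier $h$ that equals $\hat c$ on $U$ and the observed
label elsewhere.
\end{enumerate}

\subsubsection{Correctness of the Algorithm}
If the two lengths sum to more than $m$, we output anything. This has
probability at most $e^{-m/6}\le6/m\lesssim\kappa/\ln(2+R)$, so we may analyze
the algorithm with an unlimited supply of source examples. Put
$\lambda_x=mP(x)/4$. The events $\{x\in U\}$, of probability $e^{-\lambda_x}$,
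and the counts $N_x\sim\Poi(\lambda_x)$ are then all independent. Let
$F(c)=Q(U\cap\{c\ne f\})\le\err(c)$. By the choice of $\hat c$,
\begin{equation}\label{eq:erm}
\err(h)=F(\hat c)\le\opt+2\sup_{c\in\C}|\hat F(c)-F(c)|.
\end{equation}

\subsubsection{Bounding the Estimation Error}
From $Q(x)\le4w\lambda_x/m$ and the boundedness of $\lambda e^{-\lambda}$ and
$\lambda^2e^{-\lambda}$ we get
\[
\E\,Q(U)\lesssim\kappa,\qquad\E\sum_{x\in U}Q(x)^2\lesssim\kappa^2/k.
\]
Let $F_1(c)=\sum_{x\in U}Q(x)g(N_x)\one[c(x)\ne f(x)]$, which is the mean of
$\hat F(c)$ given the source sample. Let $F_2(c)$ be the mean of $F_1(c)$ given
$U$. We apply symmetrization, Fact 2(ii) and Jensen's inequality twice: to the
independent points $z_j$ given the source sample, and to the independent counts
$N_x$ given $U$. This gives
\[
\E\sup_c|\hat F-F_1|\lesssim e^{4L}\sqrt{d\kappa/t},\qquad
\E\sup_c|F_1-F_2|\lesssim e^{4L}\kappa\sqrt{d/k}.
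\]
Both right sides are at most $e^{4L}\kappa R^{-1/2}\le\kappa R^{-1/4}$. By
Lemma~\ref{lem:weights},
\[
\E\sup_c|F_2-F|\le\sum_xQ(x)e^{-\lambda_x}|1-\E g(N_x)|\le4\kappa/L.
\]
Substituting in \eqref{eq:erm} bounds the expected excess error by
$O(\kappa/\ln R)$. The excess error is also at most $1$, so the upper bound in
\eqref{eq:agn} follows.

\subsubsection{Algorithm Complexity}
Steps 1 and 3 only count and store examples. A negative weight in step 2 can be
replaced by its absolute value after flipping the label, which changes $\hat F$
by a constant. Step 2 is therefore one weighted empirical risk minimization over
$\C$. This is a stronger primitive than the fitter of Section 3, and efficient
PAC learnability need not provide it.

\section{Conclusion}
Efficient PAC learning survives covariate shift even when no concept fits the
source, provided that one fits near the target. The cost is a requirement on the
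product of the two sample sizes, so the total grows only as the square root of
the number of cells. On finite domains this rate is optimal. It depends on exact
realizability of the target: for arbitrary labels, the best learner saves only a
logarithmic factor over memorization. These results also supply the
algorithm-independent lower bounds requested in \cite{PGL}.

Our lower bounds are for the worst class of a given VC dimension and for
$w\ge2$. It remains to find the rates for individual classes, for $w$ close to
$1$, and for noisy labels.

\section*{Appendix 1:}
\begin{proof}[Proposition~\ref{prop:proper}]
Assume $m\ge w$, since otherwise the bound is trivial. Let $(S,T)$ be the first
batch, $G$ the union of the cells that $T$ visits, and $E=\{h_1\ne c\}$. As in
Theorem~\ref{thm:main}, $E\cap G$ contains no point of $S$ except with
probability $\delta/12$. Each of the following four steps fails with probability
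at most $\delta/5$.

First, given $T$, the sets $\{h'\ne c\}\cap G$ have VC dimension at most $d$.
Fact 2(i) gives $P(E\cap G)\lesssim D/m$. Summing the hypothesis over the
visited cells, $Q(E\cap G)\lesssim wD/m$.

Second, draw an independent auxiliary sample $S'$ of $m'=\lceil m/w\rceil$
points from $Q$. By the Chernoff bound, $O(D)$ of them lie in $E\cap G$.

Third, define $\mu$ and $\Lambda$ with $(Q,m')$ in place of $(P,m)$. If
$\Lambda\le128\ln(15/\delta)$, then $\mu(E)\lesssim D$ trivially. Otherwise
Lemma~\ref{lem:hidden}, applied to $(S',T)$, finds in $S'\cap G$ an i.i.d.\
sample from $\mu/\Lambda$ of size $n=\lfloor\Lambda/32\rfloor\le m$.

Fourth, $E$ contains $O(D)$ points of that sample, so Fact 2(i) again gives
$\mu(E)\lesssim D$.

This $\mu$ satisfies \eqref{eq:density} with $Q'=Q$, and the argument following
\eqref{eq:density} completes the proof. \qed
\end{proof}

\section*{Appendix 2:}
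\begin{proof}[Lemma~\ref{lem:weights}]
The Chebyshev polynomial of degree $L$ has the expansion
\[
T_L(1-2y)=\sum_{j=0}^L\frac{(-4y)^j}{(2j)!}\prod_{i=0}^{j-1}(L^2-i^2).
\]
Let $p(\lambda)=(1-T_L(1-2\lambda/L))/(2L\lambda)=\sum_jp_j\lambda^j$, and put
$g(j)=1-j!\,p_j$. The expansion gives $p_0=1$, so $g(0)=0$. It also gives
\[
j!\,|p_j|\le\frac{j!\,(4L)^{j+1}}{2L\,(2j+2)!}\le\frac{(4L)^{j+1}}{2\,(j+1)!}
\le\frac{e^{4L}}2,
\]
so $|g|\le e^{4L}$. Next, $|T_L(1-2\lambda/L)|$ is at most $1$ for
$\lambda\le L$, and at most $(4\lambda/L)^L\le e^{2\lambda}$ for $\lambda>L$.
Since $1-\E g(\Poi(\lambda))=e^{-\lambda}p(\lambda)$, the quantity to be bounded
equals $e^{-2\lambda}|1-T_L(1-2\lambda/L)|/(2L)\le1/L$. \qed
\end{proof}

\section*{Appendix 3:}
Both lower bounds of Theorem~\ref{thm:finite} use the same class. Let
$\ell=\lfloor(k-1)/(2d)\rfloor\ge1$, so that $k/6\le d\ell\le k$. Set aside a
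point $\star$ and form $d$ blocks, each consisting of $\ell$ pairs of points.
Unused points get zero mass. For $\theta\in\{\pm1\}^d$, the concept $c_\theta$
equals $\theta_i$ on block $i$ and $+1$ elsewhere. This class has VC dimension
$d$.

Choose $\theta$ uniformly, and independently choose a uniform \emph{active}
member $a_u$ of each pair $u$. For a parameter $\alpha\le1$, the target $Q$ puts
mass $q=\alpha/(d\ell)$ on each active point and $1-\alpha$ on $\star$. We always
set $f(\star)=+1$, and the two members of a pair always have opposite labels. We
may assume the learner is correct at $\star$, so its error lies in $[0,\alpha]$.

\begin{proof}[lower bound in \eqref{eq:real}]
The construction is a direct sum of instances like those of \cite{BU}. Take
\[
\alpha=\min\left\{1,\ \frac{wd\ell}{8m},\ \sqrt{\frac{wd^2\ell}{8mt}}\right\}.
\]
Give the active points of block $i$ the label $\theta_i$, so that $\opt=0$. Let
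$P$ put mass $q/w$ on both members of every pair. The remaining mass
$1-2\alpha/w\ge1-\alpha$ goes to $\star$. Then $Q\le wP$.

Fix a pair $u$ in block $i$. The source sample visits $u$ with probability at
most $2mq/w\le1/4$. Some pair of block $i$ is visited by both samples with
probability at most $\ell(2mq/w)(tq)\le1/4$. The sequences of visited pairs are
independent of $\theta$ and of the active members. Condition on sequences for
which neither event occurs.

A pair of block $i$ that the source visits then reveals only its positive
member. Any other pair of the block reveals at most its active member. In either
case the revealed member is uniform whatever $\theta_i$ is, independently across
pairs. Hence the data and $a_u$ are jointly independent of $\theta_i=f(a_u)$,
and the learner errs at $a_u$ with conditional probability $1/2$. Summing over
$u$, the expected error is at least
$\alpha/4\gtrsim\min\{1,\kappa,\sqrt{\kappa d/t}\}$.

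Proposition~\ref{prop:linear}, with $x_0=\star$ and $j=d$, gives a second lower
bound of order $\min\{1,wd/m\}$. The larger of the two has the order stated in
\eqref{eq:real}. \qed
\end{proof}

For arbitrary labels we arrange that even a pair visited by both samples says
almost nothing about $\theta_i$.

\begin{lemma}[Matching moments]\label{lem:moments}
For every integer $L\ge1$ and real $A\ge1$ there is a random pair $(V,\sigma)$ in
$[1,221AL^2]\times\{\pm1\}$ with $\Pr(V=1,\sigma=1)\ge1-1/(10A)$, $\E V\le3$, and
$\E[\sigma V^j]=0$ for $1\le j\le L$.
\end{lemma}
\begin{proof}
For integers $|i|\le L$ put
\[
b_i=(-1)^i\binom{2L}{L+i}\Big/\binom{2L}{L},\qquad
\gamma_i=\frac{b_i}{1+10i^2},\qquad v_i=1+20A(1+10i^2).
\]
We have $\gamma_0=1$ and $\sum_{i\ne0}|\gamma_i|\le\pi^2/30<1/3$. So
$\Gamma=\sum_i\gamma_i\ge2/3$ and $\sum_i|\gamma_i|/\Gamma\le2$. The $b_i$ are
proportional to the coefficients of a finite difference of order $2L$, and
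therefore annihilate polynomials in $i$ of degree less than $2L$. For
$1\le j\le L$ this gives
\[
\sum_i\gamma_i(v_i^{j-1}-1)=20A\sum_ib_i\,\frac{v_i^{j-1}-1}{v_i-1}=0.
\]
Let $\tau$ be the signed measure with mass $1$ at $1$ and mass
$-\gamma_i/(\Gamma v_i)$ at $v_i$ for each $i$. By the last identity, its moments
of orders $1,\dots,L$ vanish. The atoms $v_i$ have total absolute mass at most
$1/(10A)$, and $\int v\,d|\tau|\le3$. Draw $V$ from $|\tau|$ normalized to a
probability, and let $\sigma$ be the sign of $\tau$ at $V$. \qed
\end{proof}

\begin{proof}[lower bound in \eqref{eq:agn}]
We prove the last statement of Theorem~\ref{thm:finite}; the case $A=1$ is the
lower bound in \eqref{eq:agn}. Take
\[
L=\lceil\log_2(4(2+R))\rceil,\qquad
\alpha=\min\left\{\frac1{100},\ \frac{wd\ell}{80000\,AmL}\right\},\qquad
\lambda_0=\frac{32m\alpha}{wd\ell}\le\frac1{2500AL}.
\]
Give each pair $u$ an independent copy $(V_u,\sigma_u)$ from
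Lemma~\ref{lem:moments}, and put $\lambda_u=\lambda_0V_u\le L/(4e)$. For $u$ in
block $i$ set $f(a_u)=\theta_i\sigma_u$. Comparing with $c_\theta$ gives
$\E[A\cdot\opt]\le\alpha/10$.

Let $\tilde P$ put mass $8m$ on $\star$ and $\lambda_u/2$ on each member of $u$,
and let $P$ be its normalization. Call the instance \emph{valid} if
$\sum_u\lambda_u\le8m$. A valid instance has $P(\star)\ge1/2$ and
$P(a_u)\ge\lambda_0/(32m)=q/w$, so $Q\le wP$. Since
$\E\sum_u\lambda_u\le3\lambda_0d\ell\le48m\alpha$, the instance is invalid with
probability at most $6\alpha\le0.06$.

Consider first the experiment in which the source sample is a Poisson process of
intensity $\tilde P$. Let $N_u$ be the number of source examples in pair $u$.
Which member each of them falls on is uniform and independent of everything
else. The sequence of pairs visited by the target is independent of all the
hidden variables, and we condition on it. Given $\theta$, the observations from
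different pairs and from $\star$ are then independent.

A pair $u$ of block $i$ that the target misses reveals $N_u$ and possibly its
positive member. The law of these does not depend on $\theta_i$. A pair that the
target visits reveals $(a_u,N_u,\theta_i\sigma_u\one[N_u\ge1])$. The total
variation distance between the laws of this triple under $\theta_i=1$ and
$\theta_i=-1$ is
\[
\sum_{j\ge1}\left|\E\left[\sigma_ue^{-\lambda_u}\frac{\lambda_u^j}{j!}\right]\right|
\le\sum_{n>L}\frac{\E(2\lambda_u)^n}{n!}\le\sum_{n>L}2^{-n}=2^{-L}.
\]
The first inequality follows by expanding $e^{-\lambda_u}$, since all terms of
total degree $1,\dots,L$ vanish by Lemma~\ref{lem:moments}. The second uses
$n!\ge(n/e)^n$. The expected number of pairs that the target visits in a block
is at most $\min\{\ell,t\alpha/d\}\le R$, because $\alpha\le\kappa$.

Now fix a pair $u$ in block $i$. The event that $V_u=\sigma_u=1$ and $N_u=0$ has
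probability at least $0.9e^{-\lambda_0}\ge0.8$, and on it $f(a_u)=\theta_i$. This
event and $a_u$ are independent of $\theta$ and of the observations outside $u$.
Given them, the prediction at $a_u$ is a test of $\theta_i$ based on those
observations. Averaged over the visited pairs, the total variation distance in
this test is at most $R2^{-L}\le1/4$. The test therefore errs with probability
at least $3/8$. Summing over $u$, every learner has expected error at least
$0.3\alpha$ in the Poisson experiment.

The Poisson sample has fewer than $m$ points with probability at most
$(8e^{-7})^m<0.01$. Otherwise its first $m$ points, in random order, are i.i.d.\
from $P$. So a learner using $m$ source examples has expected error at least
$0.29\alpha$, and $\E[\err(h)-A\cdot\opt]\ge0.19\alpha$. Invalid instances
contribute at most $0.06\alpha$ to this expectation. Hence some valid instance
has
\[
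\E\,\err(h)-A\cdot\opt\ge0.13\alpha\gtrsim\min\{1,\kappa/(A\ln(2+R))\},
\]
as claimed. \qed
\end{proof}

\end{document}
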